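# The exact number of statistics for PAC learning k-term-DNF formulas, with and without enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many statistics are needed to learn a k-term-DNF formula on n variables by a concise DNF hypothesis. We work with the *γ-spread* distributions, under which a monomial of length L has probability O(2^{−γL}). The number of statistical queries is n^{e(k,γ)+o(1)}, where e(k,γ) = (1+o(1))(log₂k)/γ for every fixed γ, and e(k,γ) = k for γ ≤ 1/k. The lower bounds are unconditional, and the upper bounds come from explicit algorithms. Thus the enumeration of discriminants is optimal on weakly spread distributions, while on well spread ones its exponent drops exponentially. In particular, under every distribution of constant smoothness, k-term-DNF formulas are learnable in time n^{O(log k)}poly(1/ε). For log n-term formulas under the butterfly distributions of Apolloni and Gentile this gives n^{O(log log n)}. No statistical query algorithm does better, even on monotone read-once formulas under an almost uniform law.

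*Keywords:* Computational complexity; Boolean function; Proper learning; Statistical queries; Sufficient statistics

**Contents.** 1. Introduction. 2. Preliminaries. 3. Spread distributions and related statistics. 4. The learning algorithm. 5. Conclusions and open problems. Appendix A.

## 1. Introduction

Suppose that the records of a database are classified by a few unknown rules, and that we want to recover a short list of rules doing nearly the same job. We are given:

(a) the boolean attributes x₁,…,xₙ, and the promise that the classifier c is a disjunction of at most k conjunctions of literals;

(b) approximate frequencies of events of our choice, measured on labelled records drawn from an unknown law P.

How many frequencies must we inspect? For fixed k and accuracy ε, the quantity of interest is the exponent of n.

With no assumption on P, Valiant's algorithm [24] takes time n^{O(k)} but returns a large CNF formula. Finding a concise DNF formula is NP-hard [20, 2, 16]. When P is restricted, two methods are available.

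The first is due to Verbeurgt [25]. If long monomials are improbable, one lists all the short ones and covers the positive examples greedily. The cost is n^{O(log(k/ε))}, so the accuracy enters the exponent.

The second enumerates *discriminants*, which are sets of at most k−1 literals that switch off all terms but one. It was developed for bounded and product distributions in [11]; see also [22]. Apolloni and Gentile [3] extended it to their butterfly distributions. The accuracy leaves the exponent, but about n^k statistics are inspected to find the candidate terms. They asked whether one can treat O(log n) terms, and whether one can treat larger families of distributions.

We consider the family defined by the one property that Verbeurgt's method needs: a monomial of length L has probability at most K·2^{−γL}. It includes the butterfly distributions, with an explicit γ. For this family the optimal exponent is

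$$
e(k,\gamma)=(1+o(1))\frac{\log_2 k}{\gamma}\quad(\gamma\text{ fixed},\ k\to\infty),
\qquad
e(k,\gamma)=k\quad(\gamma\le 1/k).
$$

Neither ε nor K affects it.

The main idea of the upper bound is as follows. Among the positive examples not yet covered, some term of c has frequency at least 1/k. These examples may form a tiny and irregular part of the sample space. Even so, few monomials can be that frequent on them, since about (log₂n)/γ random examples have few literals in common. We can therefore grow all the frequent monomials one literal at a time.

For the lower bound we construct two laws, one on the positive and one on the negative points of a hidden formula. Each agrees with a product law on every small set of variables, and no concise formula separates the two product laws.

Section 2 describes the model. Section 3 introduces spread distributions and counts frequent monomials. Section 4 presents the algorithm, its cost and the lower bounds. Section 5 states what remains open. The appendix contains two proofs specific to butterfly distributions.

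## 2. Preliminaries

Throughout, log denotes the base 2 logarithm and Xₙ = {0,1}ⁿ.

**Definition 1** (Kearns [15]). A *statistical query* (SQ) is a pair ⟨ψ;τ⟩, with ψ : Xₙ×{0,1} → {0,1} and *tolerance* τ > 0. The oracle STAT(c,P) returns any number differing from P(ψ(x,c(x)) = 1) by less than τ. An SQ algorithm *learns with accuracy ε* if, for every such oracle, with probability at least 1/2 it outputs h with P(h ≠ c) < ε.

Our algorithms are deterministic and always succeed. Our lower bounds allow randomization, adaptivity and unlimited computation.

### 2.1. The learning problem

A *monomial* μ is a set of literals without complementary pairs. We identify it with their conjunction and with the set of points satisfying it, and write |μ| for its length. It is an *implicant* of c if c = 1 on μ. It is a *prime* implicant if no literal can be removed without losing this property.

The target c is a disjunction of at most k ≥ 2 monomials, called its *terms*. For 0 < ε < 1 put

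$$
t=t(k,\varepsilon)=\lceil 4k\ln(4/\varepsilon)\rceil .
$$

**Definition 2.** A hypothesis is *concise* if it is a DNF formula with at most t terms. It is *strictly proper* if it has at most k terms.

### 2.2. A side tool for lower bounds

The following argument is standard; see [4, 10].

**Lemma 1.** *Let (c,P) be a random learning problem and R a fixed law on Xₙ×{0,1}. For a query ψ put*

$$
\Delta(\psi)=P(\psi(x,c(x))=1)-R(\psi(x,y)=1).
$$

*Assume that EΔ(ψ)² ≤ v for every ψ, and that R(h(x) ≠ y) ≥ 2ε for every admissible hypothesis h. Let τ ≤ ε. If an algorithm learns all these problems with accuracy ε, using Q queries of tolerance at least τ, then Q+1 ≥ τ²/(2v).*

**Proof.** Fix the random bits of the algorithm and answer every query according to R. This determines Q queries and a hypothesis h, independently of (c,P). Add the query "h(x) ≠ y". With probability at least 1−(Q+1)v/τ², all these queries have |Δ| < τ. In that case the answers were legal and P(h ≠ c) > ε. Hence (Q+1)v/τ² ≥ 1/2. □

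A product law on Xₙ with equal, nondegenerate marginals has an orthonormal Fourier basis indexed by the sets S of variables [19]. Inner products and norms below refer to that law.

**Lemma 2.** *Let f be a function of r variables whose Fourier coefficients vanish for |S| < w. Let f_ι be obtained by placing these variables among x₁,…,xₙ through a uniformly random injection ι. If ‖ψ‖₂ ≤ 1, then*

$$
E_\iota\langle f_\iota,\psi\rangle^2\le \|f\|_2^2\,(r/n)^w .
$$

**Proof.** By Cauchy–Schwarz, ⟨f_ι,ψ⟩² is at most ‖f‖₂² times the sum of ψ̂(S)² over the subsets S of the image of ι with |S| ≥ w. A fixed S lies in the image with probability at most (r/n)^{|S|}. Parseval's identity completes the proof. □

## 3. Spread distributions and related statistics

### 3.1. Spread distributions

**Definition 3.** Let 0 < γ ≤ 1, K ≥ 1 and α ≥ 0. A law P is *(γ,K,α)-spread* if every monomial μ satisfies

$$
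P(\mu)\le\max\{\alpha,\;K2^{-\gamma|\mu|}\}.
$$

We omit α when it is zero.

For K = 1 and α = 0 this is the blockwise min-entropy condition of [14]. The parameter α accommodates the negligible monomials allowed in [3].

*Examples of spread distributions*

(a) A *p-smooth* law satisfies P(v) ≥ pP(v′) for points at Hamming distance one. Each literal then has conditional probability at most 1/(1+p) given the other variables. So the law is (log(1+p),1)-spread.

(b) A *q-bounded* law satisfies P(v) ≤ qP(v′) for all v and v′. It is (1,q)-spread.

(c) If each value of xᵢ has probability at most 2^{−γ} given x₁,…,xᵢ₋₁, then the law is (γ,1)-spread.

(d) Mixtures of (γ,K)-spread laws are (γ,K)-spread. Conditioning on any event of probability λ only replaces K by K/λ. Thus whole subcubes may have probability zero.

(e) We say that P is *but(k,q,α)*, where k ≤ n and α ≤ 1, if

$$
P(\mu\wedge I)\ge P(\mu)/q \tag{1}
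$$

whenever P(μ) ≥ α and I is a monomial of length at most k consistent with μ. The butterfly distributions of [3] are those with q polynomial and α superpolynomially small in n. Taking μ empty shows that q ≥ 2^k. We write **b = q^{1/k}**.

**Lemma 3.** *A but(k,q,α) law is (1/(3b), 2^k, α)-spread.*

**Proof.** Put a = ⌈2kb⌉ ≤ 3kb. Suppose that P(μ) ≥ α, and let B be a set of a literals of μ. For I ⊆ B with |I| = k, let μ^I be μ with the literals of I negated. By (1),

$$
P(\mu^I)\ge P(\mu\setminus I)/q\ge P(\mu)/q.
$$

The events μ^I are disjoint and imply μ∖B. There are at least (a/k)^k ≥ 2^k q of them, so P(μ∖B) ≥ 2^k P(μ). Repeating this step gives

$$
P(\mu)\le 2^{-k\lfloor|\mu|/a\rfloor}\le 2^k2^{-|\mu|/(3b)}.\qquad □
$$

When k = Θ(log n) and q is polynomial, b is bounded. So in the case asked about in [3], every butterfly distribution is spread with constant γ and polynomial K.

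**Definition 4.** The exponent e(k,γ) is the infimum of the numbers a with the following property. For all fixed K and ε, some SQ algorithm learns k-term-DNF formulas by concise hypotheses under all (γ,K)-spread laws, using O(n^a) queries whose tolerance is independent of n.

### 3.2. Frequent monomials

A monomial is *θ-frequent* for a law R if R(μ) ≥ θ. The next lemma shows that conditioning a spread law on a rare event does not affect the exponent of n in our count of frequent monomials.

The proof is a form of dependent random choice [13]. Intersecting O(log n) positive examples was used by De, Diakonikolas and Servedio [9] to generate candidate terms under the uniform law.

**Lemma 4.** *Let P be (γ,K,α)-spread, and let R be P conditioned on an event of probability at least λ. For θ, η ∈ (0,1] put*

$$
L=\Big\lceil\frac{1+\eta}{\eta\gamma}\log\frac{2K}{\lambda\theta}\Big\rceil,
\qquad
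j=\Big\lceil\frac{1+\eta}{\gamma}\log(2n)\Big\rceil .
$$

*If α ≤ K2^{−γL}, then every θ-frequent monomial for R has length less than L, and there are at most 2^L θ^{−j} of them.*

**Proof.** A monomial of length L satisfies

$$
R(\mu)\le (K/\lambda)2^{-\gamma L}\le(\theta/2)\,2^{-\gamma L/(1+\eta)}. \tag{2}
$$

This proves the first claim.

Draw j independent points from R, and let I be the set of literals true at all of them. By (2) and a union bound,

$$
\Pr(|I|\ge L)\le(2n)^L(\theta/2)^j2^{-\gamma Lj/(1+\eta)}\le\theta^j/2 .
$$

Let N be the number of θ-frequent monomials. Each is a subset of I with probability at least θ^j. If |I| < L, then I has at most 2^{L−1} subsets. Counting the frequent subsets of I in expectation gives

$$
N\theta^j\le 2^{L-1}+N\theta^j/2,
$$

and the second claim follows. □

## 4. The learning algorithm

### 4.1. Survey of the algorithm

We write query(E;τ) for the oracle's estimate of the probability of E. Put τ = ε/(8t), so that τ ≤ ε/(32k).

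```
COVER
h = false
loop
    u = query(c ∧ ¬h; τ)
    if u ≤ ε/2 then return(h)
    obtain a list of monomials from GROW(h,u) or from ENUMERATE
    find μ in the list such that
        query(c ∧ ¬h ∧ μ; τ) ≥ u/(2k)      (gain test)
        query(¬c ∧ μ; τ) ≤ τ               (purity test)
    h = h ∨ μ
end(COVER)
```

The greedy loop is that of [25]; the saving is in the list. GROW rebuilds the list in each round and is preferable when γ is large. ENUMERATE is run once and is preferable when γ is small.

### 4.2. Procedure description and analysis

In a given round let U = P(c∧¬h). Call a list *adequate* if it contains a term T of c with P(T∧¬h) ≥ 2U/(3k).

**Lemma 5.** *In every round that does not stop:*

1. *U > 15ε/32;*
2. *a monomial passing the gain test has P(c∧¬h∧μ) ≥ U/(4k);*
3. *a monomial with P(c∧¬h∧μ) ≥ 2U/(3k) passes the gain test.*

*If all the lists are adequate, COVER returns a concise h with P(h ≠ c) < ε.*

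**Proof.** Since u > ε/2, we have τ < u/(16k), and hence 15u/16 < U < 17u/16. This gives item 1. A monomial that passes has gain above 7u/(16k) > U/(4k). A monomial of gain at least 2U/(3k) receives an answer above 9u/(16k).

The term supplied by an adequate list passes both tests, so a choice exists in every round. Each choice multiplies U by at most 1−1/(4k). After t choices U ≤ ε/4, and the algorithm stops.

At termination U < ε/2+τ < 3ε/4. Each chosen monomial accepts negative mass less than 2τ, for a total of at most 2tτ = ε/4. □

#### 4.2.1. Well spread distributions

```
GROW(h,u)
keep the empty monomial
for i = 0,1,2,… while some monomial of length i was kept
    for each one-literal extension μ of a kept monomial of length i
        keep μ if it passes the gain test
return(all kept monomials)
end(GROW)
```

**Lemma 6.** *GROW returns an adequate list. Every member is 1/(4k)-frequent for P conditioned on c∧¬h.*

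**Proof.** Some term T has P(T∧¬h) ≥ U/k. Every subset of T has at least that gain, so by Lemma 5 all these subsets are kept. The second claim is item 2 of Lemma 5. □

#### 4.2.2. Weakly spread distributions

Here α = 0. The cell selected by a discriminant may have probability zero, so the analysis of [3] does not apply directly. Instead we use a gap in the probabilities of the sets of simultaneously satisfied terms.

Put β₀ = ε/8 and define recursively

$$
w_i=\frac{\log(K/\beta_i)}{\gamma},\quad
\lambda_i=\frac{\beta_i}{w_i^{\,k-1}},\quad
L_i=\Big\lceil\frac{\log(4K/\lambda_i)}{\gamma}\Big\rceil,\quad
\tau_i=\frac{\lambda_i}{6L_i},\quad
\beta_{i+1}=\frac{\tau_i}{2^k}.
$$

None of these numbers depends on n.

```
ENUMERATE
for i = 0,…,2^k − 1 and each monomial D of length ≤ k − 1
    H = { literals ℓ : query(c ∧ D ∧ ¬ℓ; τ_i) ≤ 2τ_i }
    if |H| < L_i then list all monomials contained in H
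end(ENUMERATE)
```

**Lemma 7.** *For fixed k, γ, K and ε, ENUMERATE makes O(n^k) queries and lists O(n^{k−1}) monomials. Under a (γ,K)-spread law, its list is adequate in every round.*

**Proof.** The counts follow from the code.

The *pattern* of a positive point is the set of terms that it satisfies. There are at most 2^k−1 patterns. So for some i < 2^k, no pattern has probability in [βᵢ₊₁,βᵢ). Call a pattern *heavy* if its probability is at least βᵢ. The other patterns have total probability less than τᵢ ≤ ε/8.

Let J be a heavy pattern that is minimal under inclusion. Consider the terms outside J that occur in some heavy pattern. There are at most k−1 of them. Each has probability at least βᵢ, and hence length at most wᵢ. Every point of pattern J falsifies a literal in each of them. By the pigeonhole principle, some monomial D of length at most k−1 contradicts all these terms and satisfies

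$$
P(D\wedge\text{pattern }J)\ge\lambda_i .
$$

If a point of D has a heavy pattern, that pattern is contained in J, and so equals J. Therefore P(c∧D∧¬T) < τᵢ for every T ∈ J. All literals of these terms thus belong to the set H computed for i and D.

Each literal of H fails on a part of c∧D of probability less than 3τᵢ. If H had Lᵢ literals, their conjunction would have probability at least λᵢ−3τᵢLᵢ = λᵢ/2. Spreadness bounds this probability by λᵢ/4. Hence |H| < Lᵢ, and every term of J is listed.

Every heavy pattern contains a minimal one, so the listed terms of c cover all but ε/8 of its mass. Since U > 15ε/32, one of them has gain at least (U−ε/8)/k > 2U/(3k). □

### 4.3. The cost of learning k-term-DNF

**Theorem 1.** *Let 0 < η ≤ 1 and B = 32Kk/ε, and assume α ≤ B^{−2/η}/2. Under every (γ,K,α)-spread law, COVER with GROW learns k-term-DNF formulas with accuracy ε by concise hypotheses. Its tolerance is ε/(8t), and it makes*

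$$
O\!\left(kt\,B^{2/(\eta\gamma)}\,(2n)^{\,1+(1+\eta)(\log k+2)/\gamma}\right)
$$

*queries. Its running time is at most this number times poly(n,k,1/ε). The parameter k may grow with n.*

**Proof.** Apply Lemma 4 with λ = ε/4 and θ = 1/(4k). Then L ≤ 1+(2/(ηγ))log B. Hence K2^{−γL} ≥ B^{−2/η}/2 ≥ α, as required. By Lemma 6, each list has size at most

$$
N=2B^{2/(\eta\gamma)}\cdot4k\cdot(2n)^{(1+\eta)\log(4k)/\gamma}.
$$

A round makes O(nN) queries. Lemmas 5 and 6 give correctness and at most t nonterminal rounds. □

The oracle can be simulated with confidence 1−δ by drawing O(τ^{−2}(L log n+log(t/δ))) fresh examples per round. This follows from Hoeffding's inequality and a union bound over the monomials of length at most L. So the sample size is polynomial. As an SQ algorithm, COVER also tolerates classification noise [15].

We next prove that the exponent cannot be lowered. The subtraction of a product of mean-zero functions used below is akin to the dual constructions for threshold degree in [23].

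**Theorem 2.** *Let w ≥ 2 and g ≥ 1 be integers such that*

$$
wg\le k,\qquad (1-2^{-\gamma w})^g\le\tfrac12,\qquad\gamma\le1-1/w. \tag{3}
$$

*Let n ≥ wk and τ ≤ ε ≤ 1/8. Suppose an algorithm learns monotone read-once k-term-DNF formulas with accuracy ε under all (γ,2)-spread laws, and outputs a DNF formula with at most ε^{−γ}/8 terms. If it makes Q queries of tolerance at least τ, then*

$$
Q+1\ge\frac{\tau^2}{8k^2}\Big(\frac{n}{wk}\Big)^{w}.
$$

**Proof.** *The reference law.* Let R₀ be uniform. Under R₁ let the variables be independent, each equal to 1 with probability 2^{−γ}. The law R draws a fair label y and then draws x from R_y.

Suppose that a DNF formula h with s terms has error below 2ε under R. Then R₀(h) < 4ε, so each of its terms μ has 2^{−|μ|} < 4ε. Consequently R₁(μ) ≤ 2^{−γ|μ|} < (4ε)^γ. Also R₁(h) > 1−4ε ≥ 1/2. It follows that s > (4ε)^{−γ}/2 ≥ ε^{−γ}/8. Thus every admissible hypothesis has error at least 2ε under R.

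*The hidden problem.* Place r = w²g ≤ wk variables at random. Divide them into w *groups*, each made of g *blocks* of w variables. Let c be true when some block is all ones.

Put β = (1−2^{−γw})^g. For a group G, let u_G = 1 if no block of G is all ones, and u_G = −β/(1−β) otherwise. Then |u_G| ≤ 1, and u_G has mean zero under R₁. For a block A, let χ_A be −1 raised to the number of zeros in A. Define

$$
\varphi_1=1-\prod_G u_G,\qquad \varphi_0=\prod_A(1-\chi_A).
$$

Each φ_y is nonnegative and has mean one under R_y. Moreover φ₁ vanishes where c = 0, and φ₀ vanishes where c = 1. Put

$$
P=\tfrac12(\varphi_0R_0+\varphi_1R_1).
$$

Under P the label c(x) is fair, and given c(x) = y the point x has law φ_yR_y.

*Spreadness.* Since φ₁ ≤ 2, the positive law gives a monomial μ probability at most 2·2^{−γ|μ|}. Under the negative law the blocks are independent, and each is uniform subject to one parity constraint. As μ fixes at most |μ|/w whole blocks, its probability is at most 2^{−|μ|+|μ|/w} ≤ 2^{−γ|μ|}. So P is (γ,2)-spread.

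*The queries.* For a query ψ we have Δ = (Δ₀+Δ₁)/2, where Δ_y = ⟨φ_y−1, ψ(·,y)⟩ under R_y. Put κ = (r/n)^{w/2}.

Every Fourier set of φ₁−1 meets all w groups, and ‖φ₁−1‖₂ ≤ 1. Lemma 2 gives (EΔ₁²)^{1/2} ≤ κ.

The expansion of φ₀−1 consists, for each i ≥ 1, of at most k^i signed characters of degree iw. If kκ ≤ 1/2, Lemma 2 and Minkowski's inequality give

$$
(E\Delta_0^2)^{1/2}\le\sum_{i\ge1}(k\kappa)^i\le2k\kappa.
$$

Otherwise the bound 2kκ holds because |Δ₀| ≤ 1. Therefore EΔ² ≤ 4k²κ², and Lemma 1 finishes the proof. □

**Theorem 3** (the exponent). *For all k ≥ 2 and 0 < γ ≤ 1,*

$$
e(k,\gamma)\le\min\Big\{k,\ \frac{\log k+2}{\gamma}+1\Big\}.
$$

*If γ ≤ 1/k, then e(k,γ) = k. For every fixed γ,*

$$
e(k,\gamma)\ge\frac{\log k-\log\log k}{\gamma}-O_\gamma(1),
$$

*and hence e(k,γ) = (1+o(1))(log k)/γ.*

**Proof.** The first upper bound follows from Lemmas 5 and 7. The second follows from Theorem 1 as η tends to zero.

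For the lower bounds, fix ε ≤ 1/8 so small that t(k,ε) ≤ ε^{−γ}/8. Theorem 2 then gives e(k,γ) ≥ w whenever (3) holds.

If γ ≤ 1/k, take w = k and g = 1.

If γ < 1 is fixed and k is large, take

$$
w=\Big\lfloor\frac{\log k-\log\log k-\log(2/\gamma)}{\gamma}\Big\rfloor,
\qquad g=\lceil2^{\gamma w}\rceil .
$$

Then w ≤ (log k)/γ and g ≤ γk/log k, so wg ≤ k. Also (1−2^{−γw})^g ≤ 1/e, and γ ≤ 1−1/w for large k.

For γ = 1 we use the parity argument of [4]. The parity of w = ⌊log k⌋+1 random variables has at most k terms. Let P and R be uniform. Every hypothesis has error 1/2 under R, and Parseval's identity gives EΔ² ≤ 1/C(n,w), where C(n,w) is the binomial coefficient. Lemma 1 yields e(k,1) ≥ w. □

Under butterfly distributions the hypothesis can also be made strictly proper. The next two theorems are proved in the appendix.

**Theorem 4.** *There is an absolute constant C with the following property. If α ≤ (ε/q)^C, then k-term-DNF formulas are SQ learnable by k-term-DNF formulas under all but(k,q,α) laws, with tolerance poly(ε/q), in time*

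$$
n^{O(b\log k)}(q/\varepsilon)^{O(b)}+2^{O(k^2)}\,\mathrm{poly}(n,q/\varepsilon).
$$

**Theorem 5.** *Let 2³⁶ ≤ k ≤ n^{1/3} and τ ≤ 1/8. Consider the laws satisfying |2ⁿP(v)−1| ≤ 36k^{−1/6} at every point v. Suppose an algorithm learns monotone read-once k-term-DNF formulas under these laws with accuracy 1/8, by arbitrary hypotheses. If it makes Q queries of tolerance at least τ, then*

$$
Q+1\ge\tau^2n^{(\log k)/48}/32 .
$$

**Corollary 1.** *Let k = Θ(log n), let q ≥ 4·2^k be polynomial in n, and let 1/poly(n) ≤ ε ≤ 1/8. Under the butterfly distributions with these parameters, learning k-term-DNF formulas by concise hypotheses takes n^{Θ(log log n)} queries of inverse polynomial tolerance. The upper bound also holds for running time. The lower bound also holds for monotone read-once targets and arbitrary hypotheses.*

**Proof.** The upper bound follows from Lemma 3 and Theorem 1. The laws in Theorem 5 are 4-bounded, and hence but(k,4·2^k,0). □

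### 4.4. Comparison with the state of the art

Table 1 compares algorithms that use random examples under laws of constant smoothness.

*Table 1.*

| Method | Running time | Hypothesis |
|---|---|---|
| Clause elimination [24] | n^{O(k)}/ε | k-CNF |
| Discriminants [3] | n^{O(k²)}poly(1/ε) | k terms |
| All short monomials (method of [25]) | n^{O(log(k/ε))} | concise |
| Theorem 1 | n^{O(log k)}poly(1/ε) | concise |
| Theorem 4 | 2^{O(k²)}n^{O(log k)}poly(1/ε) | k terms |

For polylogarithmic k and inverse polynomial ε, Theorem 1 lowers the exponent of [25] from O(log n) to O(log log n). The intersection method of [9], recently used in [7], also takes time n^{O(log(k/ε))}. An exponent independent of ε was obtained by Chen and Moitra [6] for the different problem of learning mixtures of subcubes.

Among lower bounds, the parity argument [4] gives exponent about log k, with no dependence on γ. The hardness results for proper learning [20, 2, 16] are conditional and allow arbitrary distributions. Theorem 2 is unconditional, supplies the factor 1/γ, and reaches exponent k. Its closest antecedents are the lower bounds for planted constraint satisfaction [10].

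Under the uniform law, monotone O(log n)-term formulas are learnable in polynomial time [21], while larger monotone formulas admit superpolynomial SQ lower bounds [12]. Apolloni and Gentile observed that the argument of [21] breaks down under q-bounded laws. Theorem 5 shows that no SQ algorithm can repair it, even when q tends to 1.

## 5. Conclusions and open problems

We have addressed both questions at the end of [3]. Learning by concise formulas extends from butterfly distributions to all spread distributions. For log n terms under butterfly distributions, polynomially many statistics do not suffice, and the right number is n^{Θ(log log n)}. On spread distributions the exponent k of enumeration is optimal for γ ≤ 1/k, and it is replaced by (log k)/γ for fixed γ.

Three questions are not settled here.

(i) Theorem 2 restricts the size of the hypothesis. For arbitrary hypotheses, such as the polynomial thresholds of [17], the distribution-free SQ exponent may still lie anywhere between order log k and order k.

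(ii) The laws of Theorem 2 are spread, but we make no claim that they are butterfly. Whether the factor b is needed in the exponent of n in Theorem 4 is open.

(iii) For k = Θ(log n), our strictly proper algorithm pays 2^{O(k²)}. Corollary 1 avoids this cost by allowing O(k log(1/ε)) terms.

## Appendix A

We need a known bound [5, 18], whose short proof we recall.

**Lemma A.1.** *A k-term-DNF formula has at most 2^k prime implicants.*

**Proof.** Let μ be a prime implicant, and let J be a minimal set of terms covering μ. Every term of J is consistent with μ.

Each literal of μ occurs in J, since otherwise it could be removed. Its negation does not occur in J.

Conversely, suppose that ℓ occurs in J, that ¬ℓ does not, and that ℓ ∉ μ. Then μ does not mention the variable of ℓ. The terms of J that do not mention it cover μ∧¬ℓ, and hence cover μ. This contradicts minimality.

Thus μ consists of the literals that occur in J while their negations do not, and so J determines μ. □

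**Proof of Theorem 4.** Write c as an irredundant disjunction of at most k prime implicants. Put

$$
\beta=\frac{\varepsilon}{4k},\qquad
\beta'=\frac{\beta}{4kq},\qquad
\varepsilon_0=\Big(\frac{\beta'}{20kq^2}\Big)^2 .
$$

Call a term *heavy* if its probability is at least β, and *visible* if it is at least β′. Since q ≥ 2^k, a sufficiently large C makes α small enough for every application of (1) and Theorem 1 below.

*Step 1: finding the variables.* Run COVER with GROW at accuracy ε₀, using Lemma 3 and η = 1. Its output h has at most t₀ = t(k,ε₀) ≤ 10k/√ε₀ terms. By Lemma 4, the set V of variables in h has size O(b log³(q/ε)).

We claim that every visible term T uses only variables of V. Suppose that ℓ ∈ T is a literal on some other variable. As T is prime, a negative point z satisfies T∖{ℓ}, and therefore ¬ℓ. Choose in each other term a literal false at z. Let I consist of the negations of these literals, omitting ¬ℓ if it occurs.

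The monomial I is consistent with T, so P(T∧I) ≥ β′/q. Since h has error below ε₀ ≤ β′/(2q), some term μ of h satisfies P(T∧I∧μ) ≥ β′/(2qt₀). The monomial M = (T∖{ℓ})∧I∧μ does not mention the variable of ℓ. By (1),

$$
P(M\wedge\neg\ell)\ge\frac{\beta'}{2q^2t_0}\ge\varepsilon_0 .
$$

On this event h = 1 and c = 0, a contradiction.

*Step 2: enumerating discriminants within V.* In this step and the next, use tolerance β/(8q). For each monomial D over V of length at most k−1, form a set H_D. It consists of the literals ℓ, on variables of V outside D, for which the estimate of P(c∧D∧¬ℓ) is below β/(2q). List the monomials H_D∪D′ with D′ ⊆ D.

Let T be heavy. By irredundancy, some point satisfies T alone. That point yields a monomial D over V, of length at most k−1, which is consistent with T and contradicts every other visible term. Consider a literal ℓ on a variable of V outside D.

- If ℓ ∈ T, then only invisible terms meet D∧¬ℓ. Hence P(c∧D∧¬ℓ) < kβ′ = β/(4q).
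- If ℓ ∉ T, then (1) gives P(T∧D∧¬ℓ) ≥ β/q.

So T = H_D∪(T∩D) is listed. The list has size at most 2^k(2|V|+1)^k. Using b^k = q and y^{3k} ≤ (3k)!e^y, this is 2^{O(k log k)}poly(q/ε).

*Step 3: retaining prime implicants.* Discard the candidates whose estimated probability is below 3β/4. All heavy terms remain, and every remaining candidate has probability at least β/2.

Suppose a monomial μ of probability at least β/2 is not an implicant. A negative point of μ supplies at most k literals that together contradict every term. By (1), P(μ∧¬c) ≥ β/(2q). For an implicant this probability is zero, so one query distinguishes the two cases.

Apply this test to each candidate and to its one-literal deletions, and retain only the prime implicants. By Lemma A.1, at most 2^k distinct candidates remain.

*Step 4: choosing the formula.* Estimate, with tolerance ε/4, the error of each disjunction of at most k remaining candidates. There are 2^{O(k²)} such disjunctions. The disjunction of the heavy terms has error at most kβ = ε/4. Hence the one with least estimated error has error at most 3ε/4. Adding the costs of the four steps proves the theorem. □

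**Proof of Theorem 5.** We adapt the hypercontractive method that Dachman-Soled et al. [8] used for agnostic learning. Here we perturb the distribution and leave all labels correct.

Put w = ⌊log k⌋ and d = ⌊w/24⌋. Let c consist of 2^w disjoint monotone terms of length w, placed at random. It uses r = w2^w ≤ √n variables. All expectations refer to the uniform law.

Let f_y be the indicator of c = y, and put a_y = Ef_y. Since a₀ = (1−2^{−w})^{2^w}, both a₀ and a₁ are at least 1/4.

The complement of one term has 2^w−1 nonconstant Fourier coefficients, each of magnitude 2^{−w}. Multiplying over the disjoint terms gives

$$
\sum_{S\ne\emptyset}4^{-|S|}\hat f_y(S)^2
\le\big(1+4^{-w}(5/4)^w\big)^{2^w}-1
\le2(5/8)^w\le2\cdot2^{-2w/3}.
$$

Let σ² be the Fourier weight of f_y on the degrees from 1 to 2d. Then σ ≤ √2·4^d·2^{−w/3}, and so

$$
3^d\sigma\le\sqrt2\,2^{-w/6}\le1/8. \tag{4}
$$

Let π be a polynomial of degree at most d in the r relevant variables. Bonami's inequality [19] states that Eπ⁴ ≤ 9^d‖π‖₂⁴. As π² has degree at most 2d, (4) gives

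$$
E[f_y\pi^2]\ge a_y\|\pi\|_2^2-\sigma\|\pi^2\|_2\ge\|\pi\|_2^2/8 .
$$

Hölder's inequality gives E[f_yπ²] ≤ (E[f_y|π|])^{2/3}(Eπ⁴)^{1/3}. Combining these bounds,

$$
\|\pi\|_2\le8^{3/2}3^d\,E[f_y|\pi|].
$$

With ζ = 32·2^{−w/6} it follows that

$$
|E[(a_y-f_y)\pi]|\le\sigma\|\pi\|_2\le\zeta\,E[f_y|\pi|].
$$

Apply the finite-dimensional Hahn–Banach theorem in L¹ of the set {c = y}. It yields a function ξ_y of the relevant variables, supported on that set, with |ξ_y| ≤ ζ and

$$
E[\xi_y\pi]=E[(a_y-f_y)\pi]\quad\text{for all }\pi\text{ of degree at most }d .
$$

Let P have density 1+ξ₀+ξ₁. Taking π = 1 shows that this density has mean one. The supports of ξ₀ and ξ₁ are disjoint, and ζ ≤ min{1/2, 36k^{−1/6}}. So P is one of the laws in the statement.

Under the reference law R, let x be uniform and let the label be independent of x, equal to y with probability a_y. Every hypothesis has error at least 1/4 under R. For any query,

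$$
\Delta=\sum_y\langle f_y+\xi_y-a_y,\ \psi(\cdot,y)\rangle .
$$

Each function f_y+ξ_y−a_y has norm at most 2 and no Fourier coefficient of degree at most d. Lemma 2 and Minkowski's inequality give

$$
E\Delta^2\le16(r/n)^{d+1}\le16\,n^{-(\log k)/48},
$$

because d+1 > (log k)/24. Lemma 1 completes the proof. □
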